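# Sharp set regularity for uniform reduction, and extremograms of arbitrary Borel sets, in long memory linear time series with smooth heavy-tailed innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheffel, Oesting and Stupfler derive limit theorems for extremograms at sample quantiles from a reduction principle that is uniform in the threshold and is proved for a narrow class of sets. We determine how far this class can be enlarged. We consider symmetric innovations with smooth power tails, such as Student or stable ones, and thresholds $n^\theta$ with $\theta$ below an explicit bound. The uniform principle holds for all sets whose $\delta$-boundary has radial width $O((\log 1/\delta)^{-\tau})$ if and only if $\tau$ exceeds an explicit critical value. The counterexample is an open continuity set for which the asymptotic expansion breaks down between two consecutive order statistics. At the order statistic itself, however, the expansion holds for every Borel set bounded away from the origin. It follows, in the same setting, that random and deterministic thresholds are equivalent at the long memory rate whenever the extremogram exists. We also show that the gain in speed at high thresholds can be an arbitrarily small power of the threshold, even for convex continuity sets.

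## 1 Introduction

The extremogram of Davis and Mikosch (2009) describes how the large values of a stationary time series $(X_t)$ are arranged in time. Write $\mathbf X_t=(X_t,\dots,X_{t+T-1})$ and let $A\subset\mathbb R^T$ be a Borel set bounded away from $0$. The extremogram of $A$ is the limit as $v\to\infty$, if there is one, of
$$\gamma_A(v):=\frac{\mathbf P[\mathbf X_0\in vA]}{\mathbf P[X_0>v]}.$$
A lag and a pair of sets can be encoded in one set $A$ by enlarging $T$. The empirical version is
$$\widehat\gamma_A(v):=\frac{\sum_{t=1}^{n-T+1}\mathbb 1\{\mathbf X_t\in vA\}}{\sum_{t=1}^n\mathbb 1\{X_t>v\}}.$$
Theory is easiest for a deterministic threshold $v=u_n$, while data analysis uses an order statistic $v=X_{n-k:n}$.

The usual way from the first choice to the second is to control the estimation error uniformly for $v$ near $u_n$. Drees (2015) and Drees and Knežević (2020) do this under weak dependence. Scheffel, Oesting and Stupfler (2026), hereafter SOS, do it for heavy-tailed long memory linear series. The price is a list of conditions on $A$. In SOS the set must belong to a class $\mathcal C_T$, which contains neither the half-plane $\{x_0+x_1>1\}$ nor the complement of a disc. It must also satisfy convergence assumptions on derivatives, which SOS verify for certain rectangles with $T=2$.

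We ask which conditions on $A$ are really needed. For innovations with smooth power tails (Assumption S), and for a range of thresholds larger than that of SOS, we obtain three answers.

1. **Uniformity has a sharp limit.** We find the exact worst-case order of the uniform remainder over sets with logarithmically thin boundaries. This gives a critical exponent at which the uniform reduction principle fails (Theorem 3.3 and Corollary 3.4).
2. **Order statistics are not subject to this limit.** A reduction principle holds for every Borel set bounded away from $0$, simultaneously at all large observations (Theorem 3.1). Its basic form needs only the model assumptions of SOS.
3. **The set affects the rate, and the type of threshold usually does not.** We expand both estimators with no regularity condition on $A$. They are equivalent at the rate of SOS whenever $\gamma_A(v)$ converges (Theorem 4.1), which corrects a conclusion drawn in SOS. That rate need not be attained, even for convex continuity sets (Proposition 5.2).

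The closest earlier result that avoids uniformity under long memory is the derandomization lemma of Scheffel, Oesting and Stupfler (2025, Lemma C.1). It treats increasing functions of one variable. Sufficient conditions for uniform reduction over classes of functions are given, for Gaussian series, by Buchsteiner (2016).

We borrow several ideas. Martingale projections for long memory series come from Ho and Hsing (1996) and Koul and Surgailis (2001). The split of an empirical process into a martingale and a smooth conditional part is used by Wu (2003). Our lower bound follows the tradition of Dudley (1982) for large classes of sets, although here the class consists of the dilations of one set. Sets containing a translate of every small configuration go back to Erdős and Kakutani (1957); see Alon, Bukh and Sudakov (2009) for finite groups.

Section 2 fixes the model. Section 3 states the reduction principles and the lower bound, and Section 4 the limit theory. Section 5 treats particular sets. The proofs are in the supplementary material.

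## 2 Model and main assumptions

### 2.1 Notation

Let $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$, where $a_0=1$, $a_j=0$ for $j<0$, and the $\varepsilon_t$ are i.i.d. copies of $\varepsilon$. Put $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$ and $\mathbf a_j=(a_j,\dots,a_{j+T-1})$, so that $\mathbf X_t=\sum_{j\ge1-T}\mathbf a_j\varepsilon_{t-j}$. The survival function and density of $X_0$ are $\bar F$ and $f_X$. We write $\lesssim$ for inequality up to a constant, $\asymp$ for $\lesssim$ in both directions, and $\mathbf 1=(1,\dots,1)$. "With high probability" means with inner probability tending to one.

With $n'=n-T+1$ and $B\subset\mathbb R^T$ Borel, define
$$N_n(B)=\sum_{t=1}^{n'}\mathbb 1\{\mathbf X_t\in B\},\qquad P(B)=\mathbf P[\mathbf X_0\in B],\qquad \mathbf g(B)=\nabla_{\mathbf y}\mathbf P[\mathbf X_0+\mathbf y\in B]\big|_{\mathbf y=0}.$$
The remainder in the reduction principle is
$$\mathcal S_n(B)=N_n(B)-n'P(B)-\mathbf g(B)^\top\boldsymbol\Sigma_n,\qquad \boldsymbol\Sigma_n=\sum_{t=1}^{n'}\mathbf X_t .$$

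### 2.2 Assumptions on the model

The first two assumptions are Assumptions 1 and 2 of SOS.

**Assumption 1** (Innovations). The law of $\varepsilon$ is symmetric, and $x^\nu\mathbf P[|\varepsilon|>x]\to L\in(0,\infty)$ for some $\nu\in(1,\infty)\setminus\{2\}$. With $\alpha=\nu\wedge2$, its density $f\in C^1$ satisfies $f(x)+|f'(x)|\lesssim(1+|x|)^{-\alpha}$, and $|f'(x)-f'(y)|\lesssim|x-y|(1+|x|)^{-\alpha}$ for $|x-y|<1$.

**Assumption 2** (Long memory). For some $d\in(0,1-1/\alpha)$, the sequence $j^{1-d}a_j$ has a finite nonzero limit.

**Assumption S** (Smooth power tails). The density $f$ is positive and $C^4$, $|x|^{\nu+1}f(x)\to\nu L/2$ as $|x|\to\infty$, and $|f^{(l)}(x)|\lesssim(1+|x|)^{-l}f(x)$ for $l\le4$.

Student laws with $\nu$ degrees of freedom and symmetric stable laws of index $\nu\in(1,2)$ satisfy Assumption S. Throughout,
$$H=d+\frac1\alpha,\qquad \beta=\alpha(1-d)\in(1,2),\qquad \theta^*=\frac{H-1/\beta}{1+\nu-\nu/\beta}\in\Big(0,\frac1\nu\Big).$$
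Given $u_n$, we put $k=\lfloor n\bar F(u_n)\rfloor$ and $r_n=n^{1-H}u_n$. The latter is the rate of convergence in SOS.

We use three known consequences of Assumptions 1 and 2. First,
$$Z_n:=n^{-H}\sum_{t=1}^nX_t\to_d Z_\alpha,\tag{1}$$
where $Z_\alpha$ is nondegenerate and symmetric $\alpha$-stable (SOS, Theorem 3.1). Second, if $c_j=O(j^{d-1})$, then
$$v^\nu\,\mathbf P\Big[\sum_jc_j\varepsilon_{-j}>v\Big]\to\frac L2\sum_j|c_j|^\nu\tag{2}$$
(Kulik and Soulier 2020, (15.3.5)). Third, the tail measure $\mu_T$ of $\mathbf X_0$ has no atoms and lives on the lines $\mathbb R\mathbf a_j$. If $A$ is a continuity set, meaning $\mu_T(\partial A)=0$, then $\gamma_A(v)\to2\mu_T(A)$ (SOS, Section 4.1).

### 2.3 Assumptions on the sets

The following scale of classes is needed only for the uniform theory. The *radial width* of a Borel set $B$ is
$$\operatorname{wid}(B)=\sup_{\mathbf x\ne0}\int_{\mathbb R}\mathbb 1\{e^\sigma\mathbf x\in B\}\,d\sigma .$$

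**Definition 2.1** (Sets of radial regularity $\tau$). Let $\tau>0$. A Borel set $A$ belongs to $\mathcal R_T(\tau)$ if there are $c,C>0$ and Borel sets $\Delta_\delta$, $0<\delta\le1/2$, such that $A\cup\Delta_\delta\subset\{|\mathbf x|\ge c\}$,
$$A\,\triangle\, e^\sigma A\subset\Delta_\delta\ \text{ for }|\sigma|\le\delta,\qquad\text{and}\qquad\operatorname{wid}(\Delta_\delta)\le C(\log1/\delta)^{-\tau}.$$

**Example 2.2** (Sets in every class). Suppose that $A$ is bounded away from $0$ and $sA\subset A$ for all $s\ge1$. Then $\Delta_\delta=e^{-\delta}A\setminus e^\delta A$ has width at most $2\delta$. Hence every $\mathcal R_T(\tau)$ contains $\mathcal C_T$, all half-spaces $\{\mathbf w^\top\mathbf x>1\}$, and the complements of all norm balls centered at $0$. The classes decrease in $\tau$ and are closed under finite unions, intersections and differences.

## 3 Reduction principles

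### 3.1 A reduction principle at observed thresholds

We first describe the idea. Up to an error that is small for all Borel sets at once, $\mathcal S_n(vA)$ is a martingale with exponential tails. To insert $v=X_j$, cut this martingale at time $j$. After time $j$ the threshold is known, so the martingale property survives. Before time $j$ the threshold cannot aim at exceptional values of $v$, because it has a bounded density given the past. Neither step uses continuity in $v$.

**Theorem 3.1** (Reduction for arbitrary Borel sets). *Let Assumptions 1 and 2 hold. Let $c>0$, let $A_n\subset\{|\mathbf x|\ge c\}$ be Borel sets, and let $1\le u_n\le n^{1/\nu}$. Put*
$$\mathcal V_n=\{u_n\}\cup\{X_j:1\le j\le n,\ X_j\ge u_n/2\}.$$
*Then, for every $\eta>0$,*
$$\max_{v\in\mathcal V_n}|\mathcal S_n(vA_n)|=O_{\mathbf P}(n^{1/\beta+\eta}).$$
*If Assumption S also holds, the bound improves to $O_{\mathbf P}\big((nu_n^{-\nu})^{1/\beta}n^\eta\big)$.*

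**Remark 3.2** (Comparison with SOS). For a deterministic threshold, Theorem 3.2 of SOS gives the exponent
$$\kappa_0=1-\Big(1-\frac1\beta\Big)\Big(1\wedge\frac{2\beta(1-d)}{\beta+1}\Big)\ \ge\ \frac1\beta ,$$
and their limit theory covers $u_n=n^\theta$ for $\theta<(H-\kappa_0)/(\nu+1)$. This bound is smaller than $\theta^*$. For $\nu=1.5$ and $d=0.2$ the two are about $0.005$ and $0.027$. We make no claim that $\theta^*$ is optimal.

The proofs of Theorems 4.8 and 4.10(ii) of SOS use $\mathcal C_T$ only to bound the remainder at $v=u_n$ and $v=X_{n-k:n}$. By the first bound in Theorem 3.1, membership of $\mathcal C_T$ can therefore be deleted from those theorems.

### 3.2 The limit of the uniform reduction principle

Fix $0<\underline s<1<\overline s$. We say that $A$ satisfies the *uniform reduction principle* if
$$\sup_{s\in(\underline s,\overline s)}\frac{|\mathcal S_n(su_nA)|}{n^Hf_X(u_n)}\to0\quad\text{in outer probability.}\tag{3}$$
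Theorem 3.4 of SOS proves (3) for $A\in\mathcal C_T$. The next result gives matching upper and lower bounds for the supremum.

**Theorem 3.3** (Exact order of the uniform remainder). *Let Assumptions 1, 2 and S hold. Let $u_n=n^\theta$ with $0<\theta<1/\nu$, and let $0<\tau<\beta-1$.*

*(i) For each $A\in\mathcal R_T(\tau)$ there is $C$ such that, with high probability,*
$$\sup_{s\in(\underline s,\overline s)}|\mathcal S_n(su_nA)|\le Ck^{1/(1+\tau)}.$$

*(ii) There is an open continuity set $A_\tau\in\mathcal R_T(\tau)$, depending only on $\tau$ and $T$, with the following property. There are $c>0$ and statistics $V_n\in[X_{n-k:n},X_{n-k+1:n})$ such that $V_n/u_n\to_{\mathbf P}1$ and, with high probability,*
$$|\mathcal S_n(V_nA_\tau)|\ge ck^{1/(1+\tau)},\qquad|\widehat\gamma_{A_\tau}(V_n)-\widehat\gamma_{A_\tau}(X_{n-k:n})|\ge ck^{-\tau/(1+\tau)}.$$

**Corollary 3.4** (Critical regularity). *Let Assumptions 1, 2 and S hold, let $u_n=n^\theta$ with $0<\theta<\theta^*$, and let $\tau>0$. Then (3) holds for all $A\in\mathcal R_T(\tau)$ if and only if*
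$$\tau>\tau^*:=\frac{1-H+\theta}{H-(\nu+1)\theta}.$$

**Remark 3.5** (Consistency of the threshold is not enough). The thresholds $V_n$ and $X_{n-k:n}$ are exceeded by the same $k$ observations. Yet for $\theta<\theta^*$ and $\tau<\tau^*$,
$$r_n|\widehat\gamma_{A_\tau}(V_n)-\widehat\gamma_{A_\tau}(X_{n-k:n})|\to_{\mathbf P}\infty .$$
So the results of the next section cannot follow from any argument that uses only the closeness of the threshold to $u_n$.

## 4 Central limit theory for arbitrary Borel sets

The sensitivity of $\gamma_A(v)$ to a common shift of all observations is
$$\lambda_A(v):=\frac{\partial}{\partial y}\frac{\mathbf P[\mathbf X_0+y\mathbf 1\in vA]}{\mathbf P[X_0+y>v]}\bigg|_{y=0}=\frac{\mathbf 1^\top\mathbf g(vA)-\gamma_A(v)f_X(v)}{\bar F(v)} .$$

**Theorem 4.1** (Deterministic and random thresholds). *Let Assumptions 1, 2 and S hold, and let $u_n\to\infty$ with $u_n=O(n^\theta)$ for some $\theta<\theta^*$. Let $A$ be any Borel set bounded away from $0$. Then $\gamma_A$ is differentiable, $\lambda_A(v)$ and $v\gamma_A'(v)$ are bounded on $[1,\infty)$, and*
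$$r_n\big(\widehat\gamma_A(u_n)-\gamma_A(u_n)\big)=u_n\lambda_A(u_n)Z_n+o_{\mathbf P}(1),\tag{4}$$
$$r_n\big(\widehat\gamma_A(X_{n-k:n})-\widehat\gamma_A(u_n)\big)=u_n\gamma_A'(u_n)Z_n+o_{\mathbf P}(1).\tag{5}$$
*If $\gamma_A(v)$ converges as $v\to\infty$, in particular if $A$ is a continuity set, then (5) is $o_{\mathbf P}(1)$. If moreover $\liminf u_n|\lambda_A(u_n)|>0$, then for both $v=u_n$ and $v=X_{n-k:n}$,*
$$\frac{n^{1-H}}{\lambda_A(u_n)}\big(\widehat\gamma_A(v)-\gamma_A(u_n)\big)\to_dZ_\alpha .$$

**Remark 4.2** (Comparison with existing literature). The introduction and Remark 4.11 of SOS state that the two versions of the extremogram can have different limits, in contrast with the short memory result of Drees (2015). Theorem 4.1 disagrees with this reading, but not with the theorems of SOS.

To see why, let $\mathbf P_n(s,A)=P(su_nA)/\mathbf P[|X_0|>u_n]$, which tends to $s^{-\nu}\mu_T(A)$. Their Assumption 6 says that $\partial_s\mathbf P_n(s,A)\to\frac\nu2s^{-1-\nu}p_A(s)$ uniformly near $s=1$. This forces $p_A=-2\mu_T(A)$ near $1$. The extra term $\mu_T(A_0)p_{A_i}(1)-\mu_T(A_i)p_{A_0}(1)$ in their Theorem 4.10(ii) is therefore always zero. The difference that they find for the empirical tail measure, which is not a ratio, is unaffected.

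## 5 Theory for particular sets

**Example 5.1** (Half-spaces). Work under the assumptions of Theorem 4.1, and let $A=\{\mathbf w^\top\mathbf x>1\}$ with $\mathbf w\ne0$. By (2), $\gamma_A(v)\to\gamma:=\sum_j|\mathbf w^\top\mathbf a_j|^\nu/\sum_j|a_j|^\nu$. We also have
$$\mathbf 1^\top\mathbf g(vA)=-\mathbf w^\top\mathbf 1\,(\gamma_A\bar F)'(v).$$
Lemma B.2 below then gives $v\lambda_A(v)\to\nu\gamma(\mathbf w^\top\mathbf 1-1)$. At rate $r_n$, both estimators thus have the limit $\nu\gamma(\mathbf w^\top\mathbf 1-1)Z_\alpha$.

The rate $r_n$ exceeds the classical long memory rate $n^{1-H}$ by the factor $u_n$. Since $\lambda_A$ is bounded, no set has a rate slower than $n^{1-H}$. The next result shows that every power of $u_n$ in between occurs. It also shows that convergence of $\gamma_A$ cannot be dropped from the equivalence statement.

**Proposition 5.2** (Slower rates and inequivalent thresholds). *Let Assumptions 1, 2 and S hold, let $T=2$, and suppose that $a_j\ne0$ for all $j\ge0$. Put $a^*=1\vee\sup_{j\ge0}|a_{j+1}/a_j|$ and $c=1/(8a^*)$.*

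*(i) For $\kappa\in(0,1)$, the set $A=\{-c<x_0<0,\ |x_1-2|<|x_0|^\kappa\}$ is a convex continuity set. There is $c_A>0$ such that, for $u_n$ as in Theorem 4.1 and both $v=u_n$ and $v=X_{n-k:n}$,*
$$n^{1-H}u_n^\kappa\big(\widehat\gamma_A(v)-\gamma_A(u_n)\big)\to_dc_AZ_\alpha .$$

*(ii) There is an open set $A$, bounded away from $0$, such that for each $\theta\in(0,\theta^*)$ some sequence $u_n\asymp n^\theta$ satisfies $\liminf u_n\gamma_A'(u_n)>0$. For this sequence (5) does not vanish.*

The set in (i) has extremogram zero. Its union with $\{x_0>1\}$ has extremogram one and the same function $\lambda_A$, hence the same slower rate.

---

# Supplementary material

We use the inequality of Freedman (1975, Theorem 1.6) in the following form. If the martingale differences $D_i$ satisfy $|D_i|\le c$, and $Q$ is the sum of their conditional variances, then
$$\mathbf P\Big[\Big|\sum_iD_i\Big|\ge x,\ Q\le y\Big]\le2\exp\Big(-\frac{x^2}{2(y+cx)}\Big).\tag{6}$$
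We also use the inequality of von Bahr and Esseen (1965): $\mathbf E|\sum\xi_i|^p\le2\sum\mathbf E|\xi_i|^p$ for independent centered $\xi_i$ and $1\le p\le2$.

The vectors $\mathbf a_{1-T},\dots,\mathbf a_0$ form a basis with determinant $\pm1$. For $j\ge0$, let $\varphi_j$ be the density of $\sum_{l=1-T}^j\mathbf a_l\varepsilon_{-l}$. In the coordinates of this basis, $\varphi_0$ is a product of $T$ copies of $f$.

## A Proof of Theorem 3.1

### A.1 Martingale approximation

Fix $p\in(1/(1-d),\alpha)$ and put $b=p(1-d)\in(1,2)$. Take $q=0$ in general, or any $q\in[0,\nu)$ under Assumption S. In both cases the weak derivatives of $\varphi_0$ up to order two are integrable against $(1+|\mathbf x|)^q$. Set
$$\omega=u_n^{-q},\qquad m=\lceil(n\omega)^{1/b}\rceil,\qquad\rho(\mathbf h)=|\mathbf h|^p+|\mathbf h|^{p\vee q}.$$
Then $1\le n\omega\le m^b$ and $m\le n$. For a fixed $c'>0$, let $\mathcal B_n$ be the class of all Borel subsets of $\{|\mathbf x|\ge c'u_n\}$. Constants in this section do not depend on $n$ or on $B\in\mathcal B_n$.

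For $j\ge-T$, define
$$\mathbf Y_{t,j}=\sum_{l>j}\mathbf a_l\varepsilon_{t-l},\qquad K_j(\mathbf y)=\mathbf P\Big[\sum_{l=1-T}^j\mathbf a_l\varepsilon_{-l}+\mathbf y\in B\Big].$$
Then $K_j(\mathbf Y_{t,j})=\mathbf P[\mathbf X_t\in B\mid\mathcal F_{t-j-1}]$, which equals $\mathbb 1\{\mathbf X_t\in B\}$ for $j=-T$.

All sub-sums of the series for $\mathbf X_0$ have uniformly bounded $q$th moments. Moreover, for $j\ge1$,
$$\mathbf E\rho(\mathbf a_j\varepsilon)\lesssim j^{-b},\qquad\mathbf E\rho(\mathbf Y_{t,m})\lesssim m^{1-b},\qquad\mathbf E|\mathbf Y_{t,m}|\lesssim m^{(1-b)/2}.\tag{7}$$
For exponents up to two, the middle bound follows from the von Bahr–Esseen inequality. For $q>2$, the Marcinkiewicz–Zygmund inequality gives $\mathbf E|\mathbf Y_{t,m}|^q\lesssim(\sum_{l>m}|\mathbf a_l|^2)^{q/2}\lesssim m^{2d-1}\le m^{1-b}$. The last bound follows from the middle one because $p\le2$.

**Lemma A.1** (Bounds for $K_j$). *For $j\ge-T$ we have $K_j(\mathbf y)\lesssim\omega(1+|\mathbf y|)^q$. Also $|\mathbf g(B)|\lesssim\omega$ and, uniformly in $j\ge0$,*
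$$|K_j(\mathbf y+\mathbf h)-K_j(\mathbf y)|^2\lesssim\omega(1+|\mathbf y|)^q\rho(\mathbf h),\tag{8}$$
$$|K_j(\mathbf h)-K_j(0)-\mathbf h^\top\nabla K_j(0)|\lesssim\omega\rho(\mathbf h),\qquad|\nabla K_j(\mathbf h)-\nabla K_j(0)|\lesssim\omega(|\mathbf h|+\rho(\mathbf h)).\tag{9}$$

*Proof.* On $B$ we have $1\lesssim\omega(1+|\mathbf y|)^q(1+|\mathbf x-\mathbf y|)^q$. This gives the first claim. Applied to $K_0(\mathbf y)=\int_B\varphi_0(\mathbf x-\mathbf y)\,d\mathbf x$, it also gives
$$|\nabla^iK_j(\mathbf y)|\lesssim1\wedge\omega(1+|\mathbf y|)^q,\qquad i=0,1,2,$$
for $j=0$. Averaging over $\sum_{l=1}^j\mathbf a_l\varepsilon_{-l}$ extends this to $1\le j\le\infty$, and $\mathbf g(B)=\nabla K_\infty(0)$.

For $|\mathbf h|\le1$, (8) and (9) now follow from Taylor's formula, since $|\mathbf h|^2\le|\mathbf h|^p$ and $|\nabla K_j|^2\lesssim|\nabla K_j|$. For $|\mathbf h|>1$, bound each term separately and use $K_j^2\le K_j$. ∎

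For $1-m\le i\le n$, put
$$D_i(B)=\sum_{j=1-T}^m\mathbb 1\{1\le i+j\le n'\}\,\xi_{i,j},\qquad\xi_{i,j}=K_{j-1}(\mathbf Y_{i+j,j}+\mathbf a_j\varepsilon_i)-K_j(\mathbf Y_{i+j,j}).$$
The vector $\mathbf Y_{i+j,j}$ is $\mathcal F_{i-1}$-measurable, and $\xi_{i,j}$ integrates to zero in $\varepsilon_i$. So the $D_i(B)$ are martingale differences with $|D_i(B)|\le(T+1)m$. By telescoping,
$$\sum_iD_i(B)=N_n(B)-\sum_{t=1}^{n'}K_m(\mathbf Y_{t,m}).$$

**Lemma A.2** (Bounds that do not depend on the set).

*(i) There is a random variable $W_n$ with $\mathbf EW_n\lesssim m$ such that $|\mathcal S_n(B)-\sum_iD_i(B)|\le W_n$ for all $B\in\mathcal B_n$.*

*(ii) There are $\mathcal F_{i-1}$-measurable variables $w_i$ with $\mathbf E\sum_iw_i\lesssim m^2$ such that $\mathbf E[D_i(B)^2\mid\mathcal F_{i-1}]\le w_i$ for all $B\in\mathcal B_n$. This remains true if the sum defining $D_i$ is restricted to $j\ge1$.*

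*Proof of (i).* Write $\mathbf Y_t=\mathbf Y_{t,m}$. The difference equals
$$\sum_t\big[K_m(\mathbf Y_t)-K_m(0)-\mathbf Y_t^\top\nabla K_m(0)\big]+n'\big[K_m(0)-P(B)\big]+\big[\nabla K_m(0)-\mathbf g(B)\big]^\top\sum_t\mathbf Y_t-\mathbf g(B)^\top\sum_t(\mathbf X_t-\mathbf Y_t).$$
We have $P(B)=\mathbf EK_m(\mathbf Y_0)$, $\mathbf g(B)=\mathbf E\nabla K_m(\mathbf Y_0)$ and $\mathbf E\mathbf Y_0=0$. By (7) and (9), the difference is at most a constant times
$$\omega\sum_t\rho(\mathbf Y_t)+n\omega m^{1-b}+\omega m^{(1-b)/2}\sum_t|\mathbf Y_t|+\omega\Big|\sum_t(\mathbf X_t-\mathbf Y_t)\Big| .$$
The first three terms have expectation $\lesssim n\omega m^{1-b}\le m$. The last sum is a linear combination of $n+m$ innovations with coefficients $O(m^d)$. The last term therefore has expectation $\lesssim\omega n^{1/p}m^d\le(n\omega)^{1/p}m^d\le m$.

*Proof of (ii).* Put $c_j=(1\vee j)^{-b/2}$ and $C_m=\sum_{j=1-T}^mc_j\lesssim m^{1-b/2}$. We claim that
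$$\mathbf E[\xi_{i,j}^2\mid\mathcal F_{i-1}]\lesssim c_j^2\,\omega(1+|\mathbf Y_{i+j,j}|)^q.$$
For $j\ge1$, this conditional variance is at most the mean square deviation from $K_{j-1}(\mathbf Y_{i+j,j})$, so (7) and (8) apply. For $j\le0$ it is at most $K_j(\mathbf Y_{i+j,j})$, and the first bound of Lemma A.1 applies.

By Cauchy–Schwarz, $D_i^2\le C_m\sum_j\xi_{i,j}^2/c_j$. We may thus take
$$w_i=C\omega C_m\sum_{j=1-T}^mc_j(1+|\mathbf Y_{i+j,j}|)^q .$$
Then $\mathbf E\sum_iw_i\lesssim n\omega m^{2-b}\le m^2$. ∎

Set $z=6(T+2)\log n$. By (6), for each $B\in\mathcal B_n$ and each interval $I$ of indices,
$$\mathbf P\Big[\Big|\sum_{i\in I}D_i(B)\Big|\ge zm,\ \sum_{i\in I}w_i\le zm^2\Big]\le2n^{-3}.\tag{10}$$
By Markov's inequality, $\sum_iw_i\le zm^2$ and $W_n\le zm$ with high probability.

### A.2 Cutting the martingale at the threshold

*Proof of Theorem 3.1.* Take $c'=c/2$, so that $vA_n\in\mathcal B_n$ for $v\ge u_n/2$. The threshold $v=u_n$ is covered by (10). By its explicit formula, $D_i(vA_n)$ is jointly measurable in $v$ and the innovations. Fix $j\in\{1,\dots,n\}$ and split $\sum_iD_i(X_jA_n)$ into three parts.

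**The term $i=j$.** It is at most $(T+1)m$ in absolute value.

**The terms $i>j$.** Here $X_j$ is $\mathcal F_{i-1}$-measurable. Hence the variables $D_i(X_jA_n)\mathbb 1\{X_j\ge u_n/2\}$ are martingale differences, bounded by $(T+1)m$, with conditional variances at most $w_i$. So (10) holds for their sum.

**The terms $i<j$.** Let $E_j(v)$ be the event in (10) with $B=vA_n$ and $I=\{i<j\}$. It belongs to $\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$, the variable $X_j$ has a density bounded by $\|f\|_\infty$. By Fubini's theorem,
$$\mathbf P\big[E_j(X_j),\ u_n/2\le X_j\le n\big]\le\|f\|_\infty\int_{u_n/2}^n\mathbf P[E_j(v)]\,dv\lesssim n^{-2}.$$

Now sum over $j$, and note that $\mathbf P[\max_{j\le n}X_j>n]\lesssim n^{1-\nu}\to0$. Together with Lemma A.2(i), this gives
$$\max_{v\in\mathcal V_n}|\mathcal S_n(vA_n)|\lesssim(nu_n^{-q})^{1/b}\log n$$
with high probability. Taking $p$ close to $\alpha$ and $q=0$ gives the first bound. Under Assumption S, taking also $q$ close to $\nu$ gives the second. ∎

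## B Smoothness under dilation

From now on, Assumptions 1, 2 and S hold.

**Lemma B.1** (Dilations of arbitrary sets). *The following hold uniformly in $w>0$ and Borel $B\subset\{|\mathbf x|\ge w\}$.*

*(i) $|\mathbf g(B)|\lesssim P(B)\lesssim w^{-\nu}$.*

*(ii) On $[-1,1]$, the function $\sigma\mapsto P(e^\sigma B)$ has a derivative bounded by $Cw^{-\nu}$. This derivative and $\sigma\mapsto\mathbf g(e^\sigma B)$ are Lipschitz with constant $Cw^{-\nu}$.*

*(iii) $P(B)\lesssim w^{-\nu}\operatorname{wid}(B)$.*

*Proof.* Part (i) follows from $|\nabla\varphi_0|\lesssim\varphi_0$ and (2). For the other parts, let $\mathcal D\phi=\operatorname{div}(\mathbf x\phi)$. If $\phi\in C^1$ and $\phi,\mathcal D\phi\in L^1$, a change of variables gives
$$\frac d{d\sigma}\int_{e^\sigma B}\phi=\int_{e^\sigma B}\mathcal D\phi.\tag{11}$$
For a signed measure or a density, define
$$\|\mu\|_*=\sup_{w\ge0}(1+w)^\nu|\mu|(\{|\mathbf x|\ge w\}).$$
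If a sum has norm at least $w$, one of its two terms has norm at least $w/2$. Hence $\|\mu*\mu'\|_*\le2^{\nu+1}\|\mu\|_*\|\mu'\|_*$. By symmetry, any sub-sum $\mathbf S$ of the series for $\mathbf X_0$ satisfies $\mathbf P[|\mathbf S|\ge w]\le2\mathbf P[|\mathbf X_0|\ge w]$. The laws of all sub-sums therefore have uniformly bounded norm. We first show that
$$\sup_{J\ge0}\big(\|\mathcal D\varphi_J\|_*+\|\mathcal D^2\varphi_J\|_*+\|\mathcal D\nabla\varphi_J\|_*\big)<\infty.\tag{12}$$

**One factor.** Write $\varphi_J=\varphi_0*\pi_1*\dots*\pi_J$, where $\pi_j$ is the law of $\mathbf a_j\varepsilon$. On Fourier transforms, $\mathcal D$ acts as $-\boldsymbol\zeta^\top\nabla_{\boldsymbol\zeta}$, so it obeys Leibniz's rule for convolutions. For $i=1,2$, the measure $\mathcal D^i\pi_j$ is the image of $f_i(x)\,dx$ under $x\mapsto x\mathbf a_j$, where $f_1=(xf)'$ and $f_2=(xf_1)'$. These functions are even, integrate to zero, and satisfy $|f_i|\lesssim f$. Thus
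$$\phi*\mathcal D^i\pi_j=\int_{|x\mathbf a_j|\le1}\big[\phi(\cdot-x\mathbf a_j)-\phi+x\,\mathbf a_j^\top\nabla\phi\big]f_i(x)\,dx+\int_{|x\mathbf a_j|>1}\big[\phi(\cdot-x\mathbf a_j)-\phi\big]f_i(x)\,dx.$$
By Taylor's formula, the first integral has norm $\lesssim\|\nabla^2\phi\|_*\mathbf E[1\wedge|\mathbf a_j\varepsilon|^2]\lesssim\|\nabla^2\phi\|_*|\mathbf a_j|^\alpha$. The second is the convolution of $\phi$ with a measure of norm $\lesssim|\mathbf a_j|^\nu$. Therefore
$$\|\phi*\mathcal D^i\pi_j\|_*\lesssim j^{-\beta}\big(\|\phi\|_*+\|\nabla^2\phi\|_*\big).\tag{13}$$

**All factors.** By Assumption S, the functions $\nabla^l\varphi_0$ for $l\le4$, $\nabla^l\mathcal D\varphi_0$ for $l\le2$, and $\mathcal D^2\varphi_0$ are $O(\varphi_0)$. Expand $\mathcal D\varphi_J$, $\nabla\mathcal D\varphi_J$ and $\mathcal D^2\varphi_J$ by Leibniz's rule, always placing $\nabla$ on the first factor. In each term, the factors $\pi_j$ that are not differentiated combine into the law of one sub-sum.

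A term in which no $\pi_j$ is differentiated has norm $O(1)$. If only $\pi_j$ is differentiated, (13) gives $O(j^{-\beta})$. If $\pi_j$ and $\pi_{j'}$ are, two applications of (13) give $O((jj')^{-\beta})$. These bounds are summable because $\beta>1$. Since $\mathcal D\nabla=\nabla\mathcal D-\nabla$ and $|\nabla\varphi_J|\lesssim\varphi_J$, we obtain (12).

**Conclusion.** By (11) and (12), part (ii) holds for the densities $\varphi_J$, uniformly in $J$. For (iii), put $h(\sigma,\mathbf e)=e^{T\sigma}\varphi_J(e^\sigma\mathbf e)$ for unit vectors $\mathbf e$. This is integrable in $\sigma$ for almost every $\mathbf e$, and then $\sup_{\sigma\ge\log w}h\le\int_{\log w}^\infty|\partial_\sigma h|\,d\sigma$. Polar coordinates give
$$\int_B\varphi_J\le\operatorname{wid}(B)\int_{|\mathbf x|\ge w}|\mathcal D\varphi_J|\lesssim w^{-\nu}\operatorname{wid}(B).$$
Finally, $\int_B\varphi_J\to P(B)$ and $-\int_B\nabla\varphi_J\to\mathbf g(B)$ for every Borel $B$, because $K_0$ and $\nabla K_0$ are bounded and continuous. The bounds pass to the limit, using the Arzelà–Ascoli theorem for the derivative in (ii). ∎

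**Lemma B.2** (Consequences for the extremogram). *We have $vf_X(v)/\bar F(v)\to\nu$. Let $A$ be Borel and bounded away from $0$. Then $\lambda_A(v)$ and $v\gamma_A'(v)$ are bounded Lipschitz functions of $\log v\in[0,\infty)$. If $\gamma_A(v)$ converges, then $v\gamma_A'(v)\to0$.*

*Proof.* By Lemma B.1, the function $\sigma\mapsto e^{\nu\sigma}P(e^\sigma A)$, its derivative, and $\sigma\mapsto e^{\nu\sigma}\mathbf g(e^\sigma A)$ are bounded and Lipschitz on $[0,\infty)$. The same applies to the set $\{x_0>1\}$, for which $P$ and $\mathbf 1^\top\mathbf g$ become $\bar F$ and $f_X$. By (2), $e^{\nu\sigma}\bar F(e^\sigma)$ has a positive limit. Taking quotients proves the Lipschitz claims.

If a function converges at infinity and has a Lipschitz derivative, then that derivative tends to zero (Barbălat's lemma). Applying this to $e^{\nu\sigma}\bar F(e^\sigma)$ and to $\gamma_A(e^\sigma)$ proves the two limits. ∎

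Write $\widehat u_n=X_{n-k:n}$, and suppose that $u_n\to\infty$ with $u_n=O(n^\theta)$ and $\theta<1/\nu$. Theorem 3.1 with $T=1$ and $A_n=(s,\infty)$, combined with (1) and (2), gives $k^{-1}\sum_t\mathbb 1\{X_t>su_n\}\to_{\mathbf P}s^{-\nu}$ for each $s>0$. Consequently
$$\widehat u_n/u_n\to_{\mathbf P}1,\qquad\text{and}\qquad\widehat u_n\in\mathcal V_n\ \text{ with high probability.}\tag{14}$$
There are almost surely no ties, so exactly $k$ observations exceed $\widehat u_n$.

## C Proof of Theorem 3.3 and Corollary 3.4

Put $h_n=k^{1/(1+\tau)}$, so that $kh_n^{-\tau}=h_n$. The number $k$ grows like a power of $n$, and $1/(1+\tau)>1/\beta>1/2$. We may therefore choose $p$ and $q$ in Section A so that
$$m\log n=o(h_n),\qquad\text{and also}\qquad\sqrt{k\log n}=o(h_n).$$

### C.1 The upper bound

Let $\delta_l=\exp(-2^l)$ and $\Delta^{(l)}=\Delta_{\delta_l}$ for $0\le l\le l_*$, where $2^{l_*}\le h_n<2^{l_*+1}$. In this subsection $v$ ranges over $[\underline su_n,\overline su_n]$. Define
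$$Q_n(B)=\sum_{t=1}^{n'}\int_B\varphi_0(\mathbf x-\mathbf Y_{t,0})\,d\mathbf x,\qquad U_n=N_n-Q_n,\qquad\mathcal S_n'=\mathcal S_n-U_n.$$

**The smooth part.** By Lemma A.2, $\mathcal S_n'(B)$ is within $W_n$ of the martingale obtained by keeping only $j\ge1$ in $D_i(B)$. This martingale satisfies (10). Apply that bound to $B=vG$, where $G\in\{A,\Delta^{(0)},\dots,\Delta^{(l_*)}\}$ and $\log v$ runs through a grid of mesh $1/n$. There are $O(n\log n)$ such sets.

By (11), the $t$th summand of $Q_n(vG)$ is Lipschitz in $\log v$ with constant $\|\mathcal D\varphi_0\|_1+|\mathbf Y_{t,0}|\,\|\nabla\varphi_0\|_1$. With Lemma B.1(ii), this shows that $\mathcal S_n'(vG)$ has a Lipschitz constant that is $O_{\mathbf P}(n)$ and does not depend on $G$. Hence
$$\max_G\sup_v|\mathcal S_n'(vG)|=o_{\mathbf P}(h_n).\tag{15}$$
Now use Lemma B.1(i) and (iii), $\boldsymbol\Sigma_n=o_{\mathbf P}(n)$, and $k2^{-\tau l}\ge h_n$. For some $C_1$, with high probability,
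$$Q_n(vA)\le C_1k,\qquad Q_n(v\Delta^{(l)})\le C_1k2^{-\tau l}\qquad\text{for all }v\text{ and all }l\le l_*.\tag{16}$$

**The martingale part.** Along each residue class of $t$ modulo $T$, the summands of $U_n(B)-U_n(B')$ are martingale differences bounded by $2$. Their conditional variances sum to at most $Q_n(B\triangle B')$. By (6), for $x,y>0$,
$$\mathbf P\big[|U_n(B)-U_n(B')|>8T(\sqrt{xy}+x),\ Q_n(B\triangle B')\le y\big]\le2Te^{-x}.\tag{17}$$
Choose grids $\mathcal G_l$ with $|\mathcal G_l|\lesssim\exp(2^l)$ such that each $v$ has a point $\operatorname{pr}_l(v)\in\mathcal G_l$ with $|\log(v/\operatorname{pr}_l(v))|\le\delta_l$. Then
$$vA\,\triangle\,\operatorname{pr}_l(v)A\subset\operatorname{pr}_l(v)\Delta^{(l)}.$$
Apply (17), with $x=x_l:=2^{l+1}+\log n$ and with $y$ taken from (16), to the following pairs:

- $(vA,\emptyset)$ for $v\in\mathcal G_0$, with $l=0$;
- $(vA,\operatorname{pr}_{l-1}(v)A)$ for $v\in\mathcal G_l$ and $1\le l\le l_*$;
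- $(v\Delta^{(l_*)},\emptyset)$ for $v\in\mathcal G_{l_*}$, with $l=l_*$.

The exceptional probabilities sum to $O(1/n)$.

Given $v$, set $v_{l_*}=\operatorname{pr}_{l_*}(v)$ and $v_{l-1}=\operatorname{pr}_{l-1}(v_l)$. Since $\tau<1$, summing along this chain gives
$$|U_n(v_{l_*}A)|\lesssim\sum_{l=0}^{l_*}\Big(\sqrt{k2^{-\tau l}x_l}+x_l\Big)\lesssim\sqrt{kh_n^{1-\tau}}+\sqrt{k\log n}+h_n+\log^2n\lesssim h_n.$$
With $B=v_{l_*}\Delta^{(l_*)}$, the last link satisfies
$$|U_n(vA)-U_n(v_{l_*}A)|\le N_n(B)+Q_n(B)\le|U_n(B)|+2Q_n(B)\lesssim h_n.$$
Together with (15), this proves part (i). ∎

### C.2 The counterexample

**Lemma C.1** (A set that can catch or avoid any configuration). *Let $M\ge6$ and $J=8^M$. There is $\mathcal U\subset\mathbb Z/J\mathbb Z$ such that every set of at most $M$ residues has one translate inside $\mathcal U$ and one translate disjoint from $\mathcal U$.*

*Proof.* Put each residue in $\mathcal U$ independently with probability $1/2$. It suffices to treat sets $S$ with $|S|=M$. Since $|S-S|\le M^2$, a greedy choice gives at least $J/M^2$ disjoint translates of $S$. The probability that some $S$ fails one of the two requirements is therefore at most
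$$2J^M(1-2^{-M})^{J/M^2}\le2\cdot8^{M^2}\exp(-4^M/M^2)<1.\qquad∎$$

**Construction.** Fix an integer $R\ge6$ with $\varrho:=R^{-\tau}\le1/10$. Put
$$M_l=R^l,\qquad J_l=8^{M_l},\qquad\epsilon_l=e^{-6M_l},\qquad I_l=(1+\varrho^{l+1},1+\varrho^l).$$
For $l\ge1$, let $\mathcal U_l$ be the set of Lemma C.1 for $M=M_l$. Define
$$E_l=I_l\cap\bigcup_{i\bmod J_l\in\mathcal U_l}\big(i\epsilon_l,(i+1)\epsilon_l\big),\qquad E=\bigcup_{l\ge1}E_l,\qquad A_\tau=\{\mathbf x:x_0>0,\ \log x_0\in E\}.$$
The set $A_\tau$ is open. For $l\ge0$, let
$$\Gamma_l=\{0,1\}\cup\{1+\varrho^i:1\le i\le l+2\}\cup\bigcup_{1\le i\le l}(I_i\cap\epsilon_i\mathbb Z).$$
Then $|\Gamma_l|\lesssim e^{6M_l}$ and $\partial E\subset\Gamma_l\cup[1,1+\varrho^{l+1}]$ for every $l$. In particular $\partial E$ is countable. So $\partial A_\tau$ meets each line through the origin in a countable set, and $A_\tau$ is a continuity set.

Given $\delta\le1/2$, take the least $l\ge0$ with $12M_{l+1}>\log(1/\delta)$. Then $|\Gamma_l|\lesssim\delta^{-1/2}$. The closed $\delta$-neighborhood of $\partial E$ thus has Lebesgue measure
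$$\lesssim\delta^{1/2}+M_{l+1}^{-\tau}\lesssim(\log1/\delta)^{-\tau}.$$
Taking for $\Delta_\delta$ the set where $\log x_0$ lies in this neighborhood shows that $A_\tau\in\mathcal R_T(\tau)$.

**Counting the points at one level.** Let $l=l_n$ be the least index with $M_l\ge h_n$, and put $\Lambda_n=\nu e^{-\nu}k\varrho^l$. Since $\varrho^l=M_l^{-\tau}$, we have $\Lambda_n\asymp h_n$ and $\Lambda_n\le M_l/2$. For $X_t>0$, write $z_t=\log(X_t/\widehat u_n)$.

Let $I$ be $I_l$ or $I_l':=[1,1+\varrho^{l+1}]$. Apply Theorem 3.1 to $A_n=\{\log x_0\in I\}$, and use (14), Lemma B.1(i) and Lemma B.2. This gives
$$\#\{t\le n':z_t\in I\}=(1+o_{\mathbf P}(1))\,n\int_I\widehat u_ne^zf_X(\widehat u_ne^z)\,dz+o_{\mathbf P}(h_n)=(1+o_{\mathbf P}(1))\,\nu e^{-\nu}k|I|.$$
So $I_l$ contains $(1-\varrho+o_{\mathbf P}(1))\Lambda_n$ points, which is at most $M_l$ with high probability. The interval $I_l'$ contains $(\varrho+o_{\mathbf P}(1))\Lambda_n$ points.

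**Keeping away from the coarser levels.** We will shift the $z_t$ by less than $J_l\epsilon_l\le e^{-3M_l}$. Let $\mathcal N$ be the union of $I_l\cap\epsilon_l\mathbb Z$ and the closed $e^{-3M_l}$-neighborhood of $\Gamma_{l-1}$. It is bounded, and its measure is $\lesssim e^{6M_l/R-3M_l}\le e^{-2M_l}$.

For $t\ne j$, condition on $\mathcal F_{(t\vee j)-1}$ and use the bounded conditional density of the later observation. This gives
$$\mathbf P\big[u_n/2\le X_j\le2u_n,\ X_t>0,\ \log(X_t/X_j)\in\mathcal N\big]\lesssim u_ne^{-2M_l}.$$
The sum over all pairs tends to zero, because $M_l$ grows like a power of $n$. By (14), with high probability no $z_t$ lies in $\mathcal N$, apart from the value $0$ belonging to $\widehat u_n$ itself.

**Moving the threshold.** Work on these events, and put $v_i=\widehat u_ne^{i\epsilon_l}$ for $0\le i<J_l$. Since $0\in\Gamma_{l-1}$, all $v_i$ lie in $[X_{n-k:n},X_{n-k+1:n})$. Moreover,
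$$N_n(v_iA_\tau)=\#\{t\le n':z_t-i\epsilon_l\in E\}.$$
The point $z_t=0$ is never counted, and no other point crosses $\Gamma_{l-1}$ as $i$ varies. The count thus has three parts.

- The contribution of $E_1\cup\dots\cup E_{l-1}$ does not depend on $i$.
- The contribution of the levels above $l$ lies between $0$ and the number of points in $I_l'$.
- A point $z_t\in I_l$ contributes exactly when $\lfloor z_t/\epsilon_l\rfloor-i\bmod J_l$ belongs to $\mathcal U_l$.

By Lemma C.1, all points of $I_l$ contribute for one value of $i$, and none does for another. Hence, with high probability,
$$\max_iN_n(v_iA_\tau)-\min_iN_n(v_iA_\tau)\ge(1-2\varrho+o_{\mathbf P}(1))\Lambda_n\ge\Lambda_n/2.$$

Among the $v_i$ below $X_{n-k+1:n}$, let $V_n$ be the first that maximizes $|N_n(v_iA_\tau)-N_n(\widehat u_nA_\tau)|$. This maximum is at least $\Lambda_n/4$ with high probability, and $V_n/u_n\to_{\mathbf P}1$. Both estimators have denominator $k$, so the second inequality in (ii) follows.

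By Lemma B.1(ii), the terms $n'P(vA_\tau)$ and $\mathbf g(vA_\tau)^\top\boldsymbol\Sigma_n$ change by $O_{\mathbf P}(ne^{-3M_l})$ between $v=\widehat u_n$ and $v=V_n$. By Theorem 3.1, $\mathcal S_n(\widehat u_nA_\tau)=o_{\mathbf P}(h_n)$. The first inequality follows. ∎

*Proof of Corollary 3.4.* By Lemma B.2,
$$n^Hf_X(u_n)\asymp n^{H-(\nu+1)\theta}\asymp k^{1/(1+\tau^*)}.$$
The condition $\theta<\theta^*$ says that $H-(\nu+1)\theta>(1-\nu\theta)/\beta$, so $0<\tau^*<\beta-1$. If $\tau\le\tau^*$, then $A_\tau$ violates (3) by Theorem 3.3(ii). If $\tau>\tau^*$, pick $\tau'\in(\tau^*,\tau\wedge(\beta-1))$ and apply Theorem 3.3(i) to $\mathcal R_T(\tau')\supset\mathcal R_T(\tau)$. ∎

## D Proofs of the results in Sections 4 and 5

*Proof of Theorem 4.1.* The regularity claims are in Lemma B.2. We have
$$r_nk^{1/\beta-1}\asymp n^{1/\beta-H}u_n^{1+\nu-\nu/\beta},$$
which is at most a negative power of $n$. The remainder in Theorem 3.1 is therefore $o_{\mathbf P}(k/r_n)$, and $r_n=o(k)$.

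The sample mean satisfies $\bar X_n=u_nZ_n/r_n=o_{\mathbf P}(1)$ and $\boldsymbol\Sigma_n=n\bar X_n\mathbf 1+O_{\mathbf P}(1)$. By (14), for $v\in\{u_n,\widehat u_n\}$,
$$\frac{N_n(vA)}{n\bar F(v)}=\gamma_A(v)+\frac{\mathbf 1^\top\mathbf g(vA)}{\bar F(v)}\bar X_n+o_{\mathbf P}(r_n^{-1}),$$
$$\frac{\sum_{t=1}^n\mathbb 1\{X_t>v\}}{n\bar F(v)}=1+\frac{f_X(v)}{\bar F(v)}\bar X_n+o_{\mathbf P}(r_n^{-1})=1+\frac{\nu Z_n}{r_n}+o_{\mathbf P}(r_n^{-1}).\tag{18}$$
Subtract $\gamma_A(v)$ times the second line from the first, and divide by the second. Since $\lambda_A$ is bounded, this gives
$$\widehat\gamma_A(v)-\gamma_A(v)=\lambda_A(v)\bar X_n+o_{\mathbf P}(r_n^{-1}).\tag{19}$$
For $v=u_n$, this is (4).

For $v=\widehat u_n$, the left side of (18) equals $(1+O(1/k))\bar F(u_n)/\bar F(\widehat u_n)$. Taking logarithms and using $vf_X(v)/\bar F(v)\to\nu$, we obtain
$$\log(\widehat u_n/u_n)=Z_n/r_n+o_{\mathbf P}(r_n^{-1}).$$
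The Lipschitz bounds of Lemma B.2 now give
$$\lambda_A(\widehat u_n)=\lambda_A(u_n)+O_{\mathbf P}(r_n^{-1}),\qquad\gamma_A(\widehat u_n)=\gamma_A(u_n)+u_n\gamma_A'(u_n)Z_n/r_n+o_{\mathbf P}(r_n^{-1}).$$
Subtracting the two instances of (19) proves (5). The remaining statements follow from Lemma B.2 and (1). ∎

*Proof of Proposition 5.2.* Write $X_1=\varepsilon_1+Y$. Then $(X_0,Y)=\sum_{j\ge0}\mathbf a_j\varepsilon_{-j}$ is independent of $\varepsilon_1$. We first show that
$$\mathbf P[|X_0|<cv,\ |Y|>v/2]\lesssim v^{-2\nu}.\tag{20}$$
Call a term of this series large if its norm exceeds $cv/3$. The probability of two or more large terms is $O(v^{-2\nu})$. Let $\mathbf S$ be the sum of the terms that are not large. By (2), $\mathbf P[|\mathbf S|>cv/3]\lesssim v^{-\nu}$.

For independent symmetric terms of norm at most $x$, the Hoffmann-Jørgensen inequality gives $\mathbf P[|\mathbf S|>3x]\le4\mathbf P[|\mathbf S|>x]^2$ (Ledoux and Talagrand 1991, Proposition 6.7). Outside an event of probability $O(v^{-2\nu})$, the vector $(X_0,Y)$ is therefore within $cv$ of a line $\mathbb R\mathbf a_j$ with $j\ge0$. In that case $|X_0|<cv$ implies $|Y|\le(2a^*+1)cv\le v/2$. This proves (20).

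**Proof of (i).** The set is convex because $x\mapsto x^\kappa$ is concave. Its closure misses the lines $\mathbb R\mathbf a_j$ for $j\ge0$, and meets the vertical axis only at $(0,2)$. So it is a continuity set.

Let $\psi=-f'/f$, so that $|\psi(x)|\lesssim(1+|x|)^{-1}$. Since $\mathbf 1=\mathbf a_0+(1-a_1)\mathbf a_{-1}$, differentiating the density of $(\varepsilon_0,\varepsilon_1)$ gives
$$\mathbf 1^\top\mathbf g(vA)=\mathbf E\big[\big(\psi(\varepsilon_0)+(1-a_1)\psi(\varepsilon_1)\big)\mathbb 1\{\mathbf X_0\in vA\}\big].\tag{21}$$
The event $\{\mathbf X_0\in vA\}$ says that $-cv<X_0<0$ and that $\varepsilon_1$ lies within $v^{1-\kappa}|X_0|^\kappa$ of $2v-Y$. If $|Y|\le v/2$, this interval lies in $[v/2,7v/2]$, where $f\lesssim f(2v)$. Let $\zeta$ be bounded and $\mathcal F_0$-measurable. Conditioning on $\mathcal F_0$, and using (20) and dominated convergence, we get
$$\mathbf E[\zeta\,\mathbb 1\{\mathbf X_0\in vA\}]=2v^{1-\kappa}f(2v)\big(\mathbf E[\zeta|X_0|^\kappa\mathbb 1\{X_0<0\}]+o(1)\big).$$
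The choice $\zeta=1$ gives $\gamma_A(v)\asymp v^{-\kappa}$. For $\zeta=\psi(\varepsilon_0)$, integration by parts gives
$$\mathbf E[\psi(\varepsilon_0)|X_0|^\kappa\mathbb 1\{X_0<0\}]=-\kappa\,\mathbf E[|X_0|^{\kappa-1}\mathbb 1\{X_0<0\}]\in(-\infty,0).$$
The term with $\psi(\varepsilon_1)$ in (21) is $O(v^{-\nu-\kappa-1}+v^{-2\nu})$, and $\gamma_A(v)f_X(v)=O(v^{-\nu-\kappa-1})$. Both are $o(v^{-\nu-\kappa})$. Hence $\lambda_A(v)\sim-c_Av^{-\kappa}$ for some $c_A>0$. Theorem 4.1 and the symmetry of $Z_\alpha$ give the claim.

**Proof of (ii).** Take
$$A=\{0<|x_0|<c,\ x_1>1,\ \sin(\ell^{-1}\log|x_0|)>0\},$$
with $\ell$ so large that $\mathbf P[\,|\log|X_0||<\pi\ell/2\,]\ge3/4$. By (20), (2) and dominated convergence,
$$\gamma_A(v)=\Big(\sum_j|a_j|^\nu\Big)^{-1}\mathbf P\big[\sin\big(\ell^{-1}(\log|X_0|-\log v)\big)>0\big]+o(1).$$
The probability is at most $1/4$ when $\ell^{-1}\log v\in\pi/2+2\pi\mathbb Z$. It is at least $3/4$ when $\ell^{-1}\log v\in3\pi/2+2\pi\mathbb Z$. By the mean value theorem there is $c''>0$ such that, for large $n$, some $u_n\in[n^\theta,e^{4\pi\ell}n^\theta]$ satisfies $u_n\gamma_A'(u_n)\ge c''$. ∎
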